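# Efficient volatility recovery for continuous-time moving averages with unknown kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous-time moving average is observed on a grid of mesh $1/n$ in a fixed interval. Its kernel is unknown, and its noise is the sum of a Brownian integral with stochastic volatility and a pure-jump Lévy process. We give an explicit estimator of the relative integrated volatility which has the same rate $\sqrt n$ and the same limit law as if the Brownian integral were observed directly. No regular estimator does better, even with knowledge of the kernel. A single choice of tuning sequences covers all CARMA kernels, invertible or not, all gamma and completely monotone kernels, and jumps of any Blumenthal–Getoor index below one. In general we ask that the logarithmic derivative of the transfer function decays like $|\omega|^{-\gamma}$. For continuous noise, efficiency is attained when $\gamma>1/2$, and the minimax rate is $n^{-\gamma+o(1)}$ when $\gamma\le1/2$. In the second part we study the realised variance of the Wold innovations.

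*Keywords:* adaptive estimation, Brownian semistationary process, CARMA process, high-frequency data, noise recovery, stochastic volatility.

## 1 Introduction

The volatility of an Itô semimartingale can be estimated efficiently from high-frequency data by summing squared increments and discarding the large ones (see Mancini (2009), Jacod and Protter (2012)). In turbulence and in energy markets, however, the semimartingale is usually seen only through a linear filter. The data are then modelled by a continuous-time moving average (CMA) process
$$Y_t=\int_{-\infty}^t g(t-s)\,dL_s,\qquad dL_s=\sigma_s\,dW_s+dJ_s, \tag{1.1}$$
with kernel $g$, volatility or intermittency $\sigma$, and jump part $J$.

For continuous-time ARMA (CARMA) kernels of known order, $L$ can be recovered by parametric methods (see Brockwell and Schlemm (2013)). Building on Brockwell, Ferrazzano and Klüppelberg (2013), Ferrazzano and Fuchs (2013) removed the need to know the order. They proved that the normalised partial sums of the Wold innovations of a sampled CARMA process converge to $L$ if and only if the process is invertible. They also pointed to noises with stochastic volatility, and to general kernels, as intended applications. Convergence of partial sums does not control sums of squares, though, and the innovations involve the kernel and the infinite past. This leaves open how much information about the volatility is lost when $L$ is hidden behind an unknown kernel.

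The closest results concern Brownian semistationary processes, where $J=0$ (Barndorff-Nielsen, Corcuera and Podolskij (2011), Corcuera et al. (2013), Murray et al. (2020)). Since $(g,L)$ and $(cg,L/c)$ produce the same data, Barndorff-Nielsen, Pakkanen and Schmiegel (2014) introduced the *relative volatility*
$$R_t=V_t/V_1,\qquad V_t=\int_0^t\sigma_s^2\,ds,\qquad t\in[0,1],$$
and proved a central limit theorem for ratios of power variations. Their kernel is regularly varying at zero, their volatility has Hölder index above $1/2$, and there are no jumps. Their asymptotic variance depends on the unknown roughness of the kernel and is larger than that of realised variance for an observed semimartingale.

In this paper we show that, to first order, *no information about $R$ is lost*. Our estimator uses only $Y_0,Y_{1/n},\dots,Y_1$, and it has the limit law of the relative realised variance of the unobserved process $\int\sigma\,dW$. It requires no model order, roughness index, regular variation or invertibility, and it tolerates jumps of infinite activity. We prove that its variance is the information bound even when $g$ is known and there are no jumps. We also determine the critical exponent in our condition on the kernel. We know of no earlier result of this kind, even for gamma kernels. Our kernel condition is spectral, and we do not claim that it is implied by the time-domain conditions of the papers just cited.

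The estimator computes a spectrogram, deletes the largest values at each frequency, normalises each frequency by its own total energy, and averages. The normalisation whitens the data without a fitted model. The approximate factorisation of the spectrogram of a modulated process goes back to Priestley and Subba Rao (1969). Local spectral statistics were used for efficient volatility estimation under additive noise by Reiß (2011), and our trimming is a variant of Mancini's truncation. The squared filter kernel, viewed as a distribution of time lags, plays a central role in Barndorff-Nielsen, Corcuera and Podolskij (2011) and Gärtner and Podolskij (2015), as it does here.

The paper is organised as follows. Section 2 states the assumptions and proves a limit theorem for quadratic statistics of filtered noise. Section 3 presents the estimator, the main theorem and the two optimality results. Section 4 returns to the Wold innovations. Their squares recover the volatility without invertibility, but they weight each jump by a factor determined by the approximating Riemann sums of Ferrazzano and Fuchs. The proofs for Section 3 are in the appendix.

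## 2 Preliminaries

We write $\Delta=1/n$ and $\hat g(\omega)=\int g(s)e^{\mathrm i\omega s}ds$. The symbol $\|\cdot\|$ denotes the $L^2(\mathbb R)$ norm of a function and the norm of an operator. Further, $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm, $\|\cdot\|_p$ the $L^p(P)$ norm, and $\|\cdot\|_\infty$ the supremum over $t\in[0,1]$. Constants $C$ do not depend on $n$.

### 2.1 CMA processes with stochastic volatility and jumps

We work on a filtered space $(\Omega,\mathcal F,(\mathcal F_t)_{t\in\mathbb R},P)$. In (1.1), $W$ is a Brownian motion and $J$ a zero-mean pure-jump Lévy process, both relative to this filtration. The jump measure of $J$ is $N$, its compensated version is $\tilde N$, and its Lévy measure $\Pi$ satisfies $\int z^2\,\Pi(dz)<\infty$. The kernel $g\in L^2(\mathbb R)$ is real, non-zero, and vanishes on $(-\infty,0)$. The volatility may depend on $W$ and $J$.

**Assumption 1.**

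(i) The process $\sigma$ is predictable and continuous in probability on $[0,1]$, and $V_1>0$ a.s. Moreover $\sup_sE\sigma_s^8<\infty$ and $E\sigma_*^2<\infty$, where $\sigma_*=\sup_{|s|\le1}|\sigma_s|$.

(ii) The Riemann sums of $\sigma^2$ satisfy
$$\rho_n:=\sup_{h\in[0,1]}E\max_{l\le n}\Big|\Delta\sum_{j=1}^l\sigma^2_{(j-h)\Delta}-V_{l\Delta}\Big|=o(n^{-1/2}).$$

We use two maximal inequalities (see Móricz (1976)). Let $I$ range over the sets of consecutive integers in $\{1,\dots,n\}$, and let $x^*=\max_{l\le n}|\sum_{j\le l}x_j|$ for random variables $x_j$. Then
$$\Big\|\sum_{j\in I}x_j\Big\|_4^2\le c|I|\ \text{ for all }I\quad\Longrightarrow\quad\|x^*\|_4^2\le Ccn, \tag{2.1}$$
$$\Big\|\sum_{j\in I}x_j\Big\|_2^2\le c|I|\ \text{ for all }I\quad\Longrightarrow\quad\|x^*\|_2^2\le Ccn\log^2n. \tag{2.2}$$

**Remark 2.1.** Assumption 1(ii) is mild. Let $x_j$ be the Riemann error on the $j$th cell.

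(i) If $\sigma^2$ is a square-integrable martingale, the $x_j$ are martingale differences, and Doob's inequality gives $\rho_n=O(\Delta)$. Adding a process of integrable variation preserves this bound.

(ii) Suppose that $u(x)=E(\sigma^2_{s+x}-\sigma^2_s)^2$ does not depend on $s$, and that $u(x)+x^2|u''(x)|\le Cx^{2H}$ on $(0,1]$ for some $H\in(0,1/2)$. Then $|Ex_jx_l|\le C\Delta^{2+2H}(1+|j-l|)^{2H-2}$, and (2.2) gives $\rho_n=O(n^{-1/2-H}\log n)$. Thus rough volatility is allowed.

**Assumption 2.** We have $\hat g=G\,(1+r)$, where $r\in L^2(\mathbb R)$ and $G\in L^2(\mathbb R)\cap C^1(\mathbb R)$ has no zeroes. For some $\gamma\in(0,1]$ and $C_0>0$,
$$|G'(\omega)|\le C_0(1+|\omega|)^{-\gamma}|G(\omega)|,\qquad\omega\in\mathbb R. \tag{2.3}$$

**Example 2.2.** It suffices that $\hat g$ itself has these properties outside a compact set, since $r$ absorbs the rest. Long memory and spectral zeroes at low frequencies are therefore permitted. Assumption 2 holds with $\gamma=1$ in the following cases.

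(i) CARMA and fractionally integrated CARMA kernels of all orders, invertible or not.

(ii) The gamma kernels $t^{m-1}e^{-ct}$ with $m>1/2$, plus any causal function in the Sobolev space $H^m(\mathbb R)$.

(iii) Every square-integrable completely monotone kernel $g(t)=\int e^{-xt}\mu(dx)$, regularly varying or not. Indeed, $\hat g(\omega)=\int(x-\mathrm i\omega)^{-1}\mu(dx)$, so that
$$|\hat g'(\omega)|\le\int\frac{\mu(dx)}{x^2+\omega^2}=\frac{|\Im\hat g(\omega)|}{|\omega|}. \tag{2.4}$$

An example with $\gamma<1$ is the infinitely smooth kernel with $\hat g(\omega)=\exp(-(1-\mathrm i\omega)^{1-\gamma})$.

### 2.2 Quadratic statistics of filtered noise

A *filter bank* consists of a probability measure $\nu$ and a measurable family of complex functions $k_\lambda$ with $\|k_\lambda\|=1$. These functions vanish on $(-\infty,0)$ and lie in a common finite-dimensional space. Everything may depend on $n$. We put
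$$\nu[f]=\int f(\lambda)\,\nu(d\lambda),\qquad k_{\lambda,j}(s)=k_\lambda(j\Delta-s),\qquad \xi_j(\lambda)=\int k_{\lambda,j}(s)\sigma_s\,dW_s .$$
Let $A^\lambda_I$ be the operator on real $L^2(\mathbb R)$ with kernel $\sum_{j\in I}\Re\big(k_{\lambda,j}(s)\overline{k_{\lambda,j}(u)}\big)$, and let $A_I=\nu[A_I^\lambda]$. We omit $I$ when $I=\{1,\dots,n\}$. Since $\langle A_I^\lambda f,f\rangle=\sum_{j\in I}|\int k_{\lambda,j}f|^2$, these operators are non-negative, increase with $I$, and have trace $|I|$. The *delay* of the bank is
$$\tau=\nu\Big[\int_0^\infty(x\wedge1)|k_\lambda(x)|^2dx\Big].$$

Write $\mathcal I(B;\phi,\psi)=\int\big(\int_{-\infty}^sB(s,u)\psi_u\,dW_u\big)\phi_s\,dW_s$. Two applications of the Burkholder–Davis–Gundy inequality, combined with those of Minkowski and Hölder, give
$$\|\mathcal I(B;\phi,\psi)\|_p\le C\|B\|_{HS}\sup_s\|\phi_s\|_{2p}\sup_s\|\psi_s\|_{2p},\qquad p=2,4. \tag{2.5}$$
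By Itô's formula,
$$\Delta\sum_{j=1}^{\lfloor nt\rfloor}|\xi_j(\lambda)|^2=V_t+D_t(\lambda)+M_t(\lambda), \tag{2.6}$$
where
$$D_t(\lambda)=\int_0^\infty|k_\lambda(x)|^2\Big(\Delta\sum_{j=1}^{\lfloor nt\rfloor}\sigma^2_{j\Delta-x}-V_t\Big)dx,\qquad M_t(\lambda)=2\Delta\,\mathcal I\big(A^\lambda_{\{1,\dots,\lfloor nt\rfloor\}};\sigma,\sigma\big).$$
Finally, let $W'$ be a Brownian motion independent of $\mathcal F$, and put
$$Z_t=\sqrt2\int_0^t\sigma_s^2\,dW'_s .$$

**Proposition 2.3.** *Let Assumption 1 hold.*

(i) $E\,\nu[\|D\|_\infty]\le C(\tau+\Delta)+\rho_n$.

(ii) $E\|M(\lambda)\|_\infty^2\le C\Delta\|A^\lambda\|$ *and* $E\|\nu[M]\|_\infty^2\le C\Delta\|A\|$.

(iii) *Suppose that $\tau\to0$, $\|A\|\le1+o(1)$ and $\operatorname{rank}A_I\le|I|+o(n)$ uniformly in $I$. Then $\sqrt n\,\nu[M]\to Z$ stably in law in $D[0,1]$.*

*Proof.* (i) Let $x=(l+h)\Delta\le1$, with $l$ an integer and $h\in[0,1)$. The sum $\Delta\sum_j\sigma^2_{j\Delta-x}$ differs from $\Delta\sum_j\sigma^2_{(j-h)\Delta}$ by at most $x\sigma_*^2$. Also $|V_t-V_{\lfloor nt\rfloor\Delta}|\le\Delta\sigma_*^2$. For $x>1$, the supremum over $t$ of the bracket in $D_t$ has bounded mean. Integration in $x$ and $\lambda$ gives the claim.

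(ii) We have $\|A_I\|_{HS}^2\le\|A\|\,|I|$, and likewise for $A^\lambda_I$. Apply (2.5) and (2.1).

(iii) The same fourth-moment bound gives tightness by Kolmogorov's criterion. To identify the limit, fix a partition $0=t_0<\dots<t_q=1$. Let $I_l=\{j:t_{l-1}<j\Delta\le t_l\}$, let $\chi_l$ be multiplication by $\mathbf 1_{(t_{l-1},t_l]}$, and put $B_l=\chi_lA_{I_l}\chi_l$.

At most $1+n(x\wedge1)$ indices $j\in I_l$ satisfy $j\Delta-x\le t_{l-1}$. Hence
$$\operatorname{tr}\big((1-\chi_l)A_{I_l}\big)\le1+n\tau, \tag{2.7}$$
and so $\|(1-\chi_l)A_{I_l}\|_{HS}^2\le\|A\|(1+n\tau)=o(n)$. Moreover,
$$|I_l|^2/\operatorname{rank}A_{I_l}\le\|A_{I_l}\|_{HS}^2\le\|A\|\,|I_l| .$$
We conclude that
$$\|A_{I_l}-B_l\|_{HS}^2=o(n),\qquad\|B_l\|_{HS}^2=n(t_l-t_{l-1})+o(n). \tag{2.8}$$

The variables $Z^n_l=2n^{-1/2}\mathcal I(B_l;1,1)$, $l=1,\dots,q$, are independent. Each has the form $n^{-1/2}\sum_j\mu_j(\zeta_j^2-1)$, where the $\zeta_j$ are independent standard normal and the eigenvalues $\mu_j$ of $B_l$ are bounded. By (2.8) and Lyapunov's theorem, $(Z_l^n)_l$ converges in law to $\big(\sqrt2(W'_{t_l}-W'_{t_{l-1}})\big)_l$.

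Given finitely many $f_j\in L^2$, compressing $B_l$ to their orthogonal complement changes it by $O(1)$ in Hilbert–Schmidt norm. So $(Z^n_l)_l$ differs by $o_P(1)$ from a vector independent of the variables $\int f_j\,dW$. The convergence is therefore stable with respect to $\sigma(W)$. Since $Z_l^n$ is $\sigma(W)$-measurable, conditioning on $W$ shows that it is stable with respect to $\mathcal F$.

Let $\tilde\sigma_s=\sigma_{t_{l-1}}$ on $(t_{l-1},t_l]$. By (2.5) and (2.8), for every $m\le q$,
$$\limsup_n\Big\|\sqrt n\,\nu[M_{t_m}]-\sum_{l\le m}\sigma^2_{t_{l-1}}Z^n_l\Big\|_2\le C\sup_{0<s\le1}\|\sigma_s-\tilde\sigma_s\|_4 .$$
Assumption 1(i) makes $\sigma$ continuous in $L^4(P)$ on $[0,1]$. Refining the partition gives stable convergence of the finite-dimensional distributions to those of $Z$. $\square$

The single filter $k=\Delta^{-1/2}\mathbf 1_{[0,\Delta)}$ gives the classical limit $Z$ for the realised variance of $\int\sigma\,dW$. The corresponding limit for $R$ is $(Z-RZ_1)/V_1$. This is our benchmark.

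## 3 Volatility recovery

Near a high frequency, the transfer function is almost constant by Assumption 2. In a narrow band, $Y$ is therefore close to a constant multiple of the band-passed noise, apart from aliasing. Dividing the energy accumulated up to time $t$ by the total energy in the band removes the unknown constant. Each band gives a noisy estimate of $R_t$, and their average turns out to be efficient.

We fix a real continuous window $w$, supported in $[0,1]$, such that $\int w^2=1$ and
$$|\hat w(x)|+|\hat w'(x)|\le C_\alpha e^{-|x|^\alpha}\quad\text{for every }\alpha\in(0,1). \tag{3.1}$$
Following Ingham (1934), one can take a multiple of the density of $\sum_{j\ge1}c_jU_j$, where the $U_j$ are independent and uniform on $[0,1]$ and the weights $c_j\propto1/(j\log^2(j+1))$ sum to one. Then $\hat w(x)$ is a product in which the number of factors of modulus at most $1/2$ is at least of order $|x|/\log^2|x|$. This gives (3.1).

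**Definition 3.1.** Let $K=K_n$ be a positive integer, $\varepsilon=1/\log n$ and $\ell=\lceil\sqrt n/\log^2n\rceil$. Put
$$S_j(\lambda)=\sum_{l=0}^Kw(l/K)\,e^{-\mathrm il\lambda}\,Y_{(j-l)\Delta},\qquad j=K,\dots,n.$$
Let $\mathcal D(\lambda)$ contain the $\ell$ indices with the largest values of $|S_j(\lambda)|$, ties being broken by index. With the convention $0/0=0$, define
$$Q_t(\lambda)=\Delta\sum_{K\le j\le nt,\ j\notin\mathcal D(\lambda)}|S_j(\lambda)|^2,\qquad \widehat R_t=\frac1{\pi-\varepsilon}\int_\varepsilon^\pi\frac{Q_t(\lambda)}{Q_1(\lambda)}\,d\lambda .$$

We can now state the main result.

**Theorem 3.2.** *Let Assumptions 1 and 2 hold. Suppose that $\int|z|^\beta\,\Pi(dz)<\infty$ for some $\beta\in[2/3,1)$, or that $J=0$, in which case put $\beta=0$. Let $K$ satisfy*
$$n^{1-\gamma}\log^2n=o(K^\alpha)\quad\text{for some }\alpha\in(0,1), \tag{3.2}$$
$$n\,(K/n)^{1-\beta/2}=o(\ell). \tag{3.3}$$
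*Then, stably in law in $D[0,1]$,*
$$\sqrt n\,(\widehat R_t-R_t)\ \longrightarrow\ \frac{\sqrt2}{V_1}\Big(\int_0^t\sigma_s^2\,dW'_s-R_t\int_0^1\sigma_s^2\,dW'_s\Big).$$
*In particular, this holds*

(a) *with $K=\lceil\log^3n\rceil$, for all kernels with $\gamma=1$ and all $J$ of Blumenthal–Getoor index less than one;*

(b) *with $K=\lceil\sqrt n/\log^3n\rceil$, for all kernels with $\gamma>1/2$, if $J=0$.*

**Remark 3.3.**

(i) The limit involves neither $g$ nor $J$. Its conditional variance at time $t$ is
$$\Gamma_t=2\int_0^1\big(\mathbf 1_{(0,t]}(s)-R_t\big)^2\,(\sigma_s^2/V_1)^2\,ds .$$
By the theorem, the difference quotients of $\widehat R$ on a grid of mesh $1/\lceil n^{1/4}\rceil$ converge in probability to $\sigma^2/V_1$ in $L^2[0,1]$. Substituting them gives a consistent estimator of $\Gamma_t$, and hence confidence intervals.

(ii) If $\sigma$ is constant on $[0,1]$, then $\sqrt{n/2}\,(\widehat R_t-t)$ converges to a Brownian bridge. This gives a test for intermittency with no nuisance parameter.

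(iii) The range of jump indices in (a) is the usual one for truncated realised variance of a directly observed semimartingale (cf. Jacod and Protter (2012), Chapter 13).

(iv) The sequences $K$, $\varepsilon$ and $\ell$ are chosen for the asymptotic theory. We do not study their calibration in finite samples.

The next result shows that the variance $\Gamma_t$ cannot be reduced, even in the submodel with known kernel, deterministic volatility and no jumps. We write $R_t(v)$ for the relative volatility when $\sigma^2=v$.

**Theorem 3.4.** *Let $J=0$, let $g$ satisfy Assumption 2, and let $v:\mathbb R\to(0,\infty)$ be Lipschitz, bounded and bounded away from zero. Fix $t\in(0,1)$ and put*
$$b=\big(\mathbf 1_{(0,t]}-R_t(v)\mathbf 1_{(0,1]}\big)\,v/V_1,\qquad v_{n,\vartheta}=v\,(1+\vartheta b/\sqrt n),\qquad\vartheta\in\mathbb R .$$
*The laws of $(Y_0,Y_\Delta,\dots,Y_1)$ under $\sigma^2=v_{n,\vartheta}$ are locally asymptotically normal with information $\frac12\int b^2$.*

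*Call estimators $T_n$ regular if the law of $\sqrt n\,(T_n-R_t(v_{n,\vartheta}))$ under $v_{n,\vartheta}$ has a limit that does not depend on $\vartheta$. Every such limit is the convolution of $N(0,\Gamma_t)$ with a probability measure. Under (3.2) and (3.3), $\widehat R_t$ is regular with limit $N(0,\Gamma_t)$.*

Finally, the exponent $1/2$ in Theorem 3.2(b) cannot be lowered by any method. Let $\mathcal G(\gamma,C_0)$ be the class of kernels that satisfy Assumption 2 with $r=0$. Let $\mathcal V$ be the class of functions $v:\mathbb R\to[1,3]$ with Lipschitz constant at most one.

**Theorem 3.5.** *Let $J=0$, $0<\gamma\le1/2$ and $C_0>0$. With the infimum taken over all estimators based on $Y_0,Y_\Delta,\dots,Y_1$,*
$$\inf_T\ \sup_{g\in\mathcal G(\gamma,C_0),\ \sigma^2\in\mathcal V}E\|T-R\|_\infty=n^{-\gamma+o(1)}.$$
*The lower bound holds already for the CARMA kernels in $\mathcal G(\gamma,C_0)$.*

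## 4 High-frequency behaviour of the squared Wold innovations

In this section Assumption 2 is not imposed. Let $s_\Delta(g)$ be the distance in $L^2$ from $g$ to the closed span of the shifts $g(\cdot-j\Delta)$, $j\ge1$. It is positive, because the supports of these shifts start later than that of $g$. Let $k_\Delta$ be the normalised component of $g$ orthogonal to this span. Its shifts by multiples of $\Delta$ are orthonormal. The variables
$$\bar L^\Delta_j=\sqrt\Delta\int k_\Delta(j\Delta-s)\,dL_s$$
are the recovered increments of Ferrazzano and Fuchs (2013) when $L$ is a standardised Lévy process. In general they result from applying the same linear filter to $Y$.

For the bank consisting of $k_\Delta$ alone, $A_I$ is a projection of rank $|I|$. Only the delay remains to be controlled. Put
$$d(\omega)=\log^+\big|\hat g(\omega)/\hat g(\omega+\mathrm i)\big|,\qquad F_g(\theta)=n\sum_{m\in\mathbb Z}|\hat g(n(\theta+2\pi m))|^2 .$$

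**Proposition 4.1.** *For every non-zero causal $g\in L^2$,*
$$\int_0^\infty(x\wedge1)\,k_\Delta(x)^2dx\le\int_{-\pi}^\pi\sup_{m\in\mathbb Z}d(n(\theta+2\pi m))\,d\theta .$$

*Proof.* Let $g_1(x)=e^{-x}g(x)$, so that $\hat g_1(\omega)=\hat g(\omega+\mathrm i)$. Multiplication by $e^{-x}$ maps each shift of $g$ to a multiple of the same shift of $g_1$. Therefore
$$y:=\int e^{-2x}k_\Delta(x)^2dx\ge s_\Delta(g_1)^2/s_\Delta(g)^2 .$$
Kolmogorov's formula (Brockwell and Davis (1991), Section 5.8) states that $\log s_\Delta(g)^2=\frac1{2\pi}\int_{-\pi}^\pi\log F_g$. A ratio of sums is at most the supremum of the ratios of their terms, so
$$1-y\le-\log y\le\frac1{2\pi}\int_{-\pi}^\pi\log\frac{F_g}{F_{g_1}}\le\frac1\pi\int_{-\pi}^\pi\sup_md(n(\theta+2\pi m))\,d\theta .$$
It remains to use $x\wedge1\le\pi(1-e^{-2x})$. $\square$

**Corollary 4.2.** *Let Assumption 1 hold, $J=0$ and $d\in L^1+L^2$. Then, stably in law in $D[0,1]$,*
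$$\sqrt n\,\Big(\sum_{j=1}^{\lfloor nt\rfloor}(\bar L_j^\Delta)^2-V_t\Big)\longrightarrow Z_t .$$

*Proof.* If $d=d_1+d_2$, Proposition 4.1 gives $\tau\le\Delta\int|d_1|+\sqrt{2\pi\Delta}\,\|d_2\|$. The splitting can be chosen with $\|d_2\|$ arbitrarily small, so $\tau=o(n^{-1/2})$. Apply Proposition 2.3. $\square$

The function $d$ is always locally integrable. It is $O(1/|\omega|)$ at infinity for CARMA and gamma kernels. The same holds for completely monotone kernels, by (2.4) applied to $e^{-yt}g(t)$ for $0\le y\le1$. Thus the innovations of a non-invertible CARMA process recover the volatility efficiently, although they fail to recover the path of the noise by Theorem 3.2 of Ferrazzano and Fuchs (2013).

Jumps behave differently. A jump at time $s$ enters the observations through the sequence $g((j+h_s)\Delta)$, $j\ge0$, where $h_s=\lceil ns\rceil-ns$. These are the coefficients of the approximating Riemann sum with rule $h_s$.

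**Proposition 4.3.** *Let $\sigma$ be a constant and $d\in L^1+L^2$. Then*
$$\sum_{j=1}^n(\bar L^\Delta_j)^2=\sigma^2+\sum_{0<s\le1}\varpi_\Delta(h_s)\,(J_s-J_{s-})^2+o_P(1),$$
*where*
$$\varpi_\Delta(h)=\frac1{2\pi}\int_{-\pi}^\pi\frac{\Delta\big|\sum_{j\ge0}g((j+h)\Delta)e^{\mathrm ij\theta}\big|^2}{F_g(\theta)}\,d\theta . \tag{4.1}$$

*Proof.* The Wold decomposition reads $g=\sum_{j\ge0}\psi_jk_\Delta(\cdot-j\Delta)$, with $|\sum_j\psi_je^{\mathrm ij\theta}|^2=F_g(\theta)$. Sampling this identity at offset $h$ and using Parseval's formula gives $\varpi_\Delta(h)=\Delta\sum_{j\ge0}k_\Delta((j+h)\Delta)^2$ for almost every $h$.

By Itô's formula, the sum of squares equals $\Delta\int A(s,s)\,d[L]_s$ plus a double integral of variance at most $C\Delta^2\|A\|_{HS}^2=C\Delta$. The functions $\Delta A(s,s)$ and $\varpi_\Delta(h_s)\mathbf 1_{(0,1]}(s)$ both integrate to one, and on $(0,1]$ the first is at most the second. By (2.7), their $L^1$ distance is at most $2(\Delta+\tau)\to0$. The claim follows from $E|\int f\,d[L]|\le C\int|f|$. $\square$

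**Example 4.4** (CARMA$(p,p-2)$ process). Here $g(t)=\mathbf b^\top e^{\mathbf At}\mathbf e$ for $t>0$, with $g(0+)=0\ne g'(0+)$. For $z=e^{\mathrm i\theta}\ne1$, uniformly in $h$,
$$\sum_{j\ge0}g((j+h)\Delta)z^j=\mathbf b^\top e^{\mathbf Ah\Delta}(1-ze^{\mathbf A\Delta})^{-1}\mathbf e=\Delta g'(0+)\frac{h+(1-h)z}{(1-z)^2}+O(\Delta^2).$$
The integrand in (4.1) is a probability density in $h\in[0,1]$, so it converges to $3|h+(1-h)z|^2/(2+\cos\theta)$. By Scheffé's lemma, $\varpi_\Delta$ converges in $L^1[0,1]$ to
$$\varpi(h)=\sqrt3-6(\sqrt3-1)\,h(1-h).$$
The offsets $h_s$ are independent and uniform. Each squared jump is thus multiplied by a random factor between about $0.63$ and $1.73$. If $J\ne0$, the realised variance of the recovered noise does not converge in probability to $[L]_1$, even for an invertible process.

The factor equals one exactly for $h=(3\pm\sqrt3)/6$. These are the rules singled out in Corollary 4.6 of Ferrazzano and Fuchs (2013). For ordinary increments, random jump weights of this type were found by Basse-O'Connor, Lachièze-Rey and Podolskij (2017).

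## A Proofs for Section 3 and an auxiliary result

Throughout the appendix, $\delta=K/n$ and $\nu$ is the uniform distribution on $\{\varepsilon\le|\lambda|\le\pi\}$. The filter $k_\lambda$ is the function $\sum_{l=0}^Kw(l/K)e^{-\mathrm il\lambda}g(\cdot-l\Delta)$ divided by its norm. Lemma A.1, proved at the end, shows that for large $n$, uniformly in $\lambda$ and $x>0$,
$$\|A^\lambda\|\le CK,\qquad\|A\|\le1+o(1),\qquad\operatorname{rank}A_I\le|I|+K, \tag{A.1}$$
$$\int_x^\infty|k_\lambda|^2\le C\Big(\frac{\delta^2}{x^2}+\delta\Big),\qquad\tau\le C\delta, \tag{A.2}$$
$$\Big|\int_0^xk_\lambda\Big|\le C\Big(\frac\delta{\sqrt x}+\sqrt{\delta x}\Big). \tag{A.3}$$

***Proof of Theorem 3.2.*** The ratio $Q_t(\lambda)/Q_1(\lambda)$ is even in $\lambda$. It is unchanged if all $S_j(\lambda)$ are multiplied by a factor depending only on $\lambda$. We may therefore assume that $S_j(\lambda)=\int k_{\lambda,j}\,dL$, defined for $1\le j\le n$, and write $\widehat R_t=\nu[Q_t/Q_1]$. Put
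$$\kappa=\delta^{1-\beta/2}\ge\delta,\qquad u_n=\kappa+\ell\Delta\log n+\rho_n .$$
By (3.3), $u_n=o(n^{-1/2})$. Fix $m>0$; constants may depend on $m$.

*Step 1: splitting the jumps.* If $J=0$, the objects defined in this step are zero or empty. Otherwise, assign to a jump of size $z$ the duration
$$x(z)=(|z|\delta)^{2/3}\,\mathbf 1\{|z|>\sqrt\delta\}.$$
Since $\beta\ge2/3$, we have $x(z)\le|z|^\beta\kappa$. For $|z|\le\sqrt\delta$ we have $z^2\le|z|^\beta\kappa$. Define
$$T_j(\lambda)=\iint z\,k_{\lambda,j}(s)\,\mathbf 1\{j\Delta-s\ge x(z)\}\,\tilde N(ds,dz),\qquad c_\lambda=\int z\int_0^{x(z)}k_\lambda(s)\,ds\,\Pi(dz).$$
For $|z|>\sqrt\delta$ and $x=x(z)$,
$$z^2\delta^2/x^2=|z|\delta/\sqrt x=x,\qquad|z|\sqrt{\delta x}\le z^2\delta+x .$$
Hence (A.2) and (A.3) give
$$E|T_j(\lambda)|^2\le C\kappa,\qquad|c_\lambda|\le C\kappa. \tag{A.4}$$

Let $\mathcal B$ be the set of $j\in\{K,\dots,n\}$ for which $N$ has a point in $\{(s,z):0\le j\Delta-s<x(z)\}$. It does not depend on $\lambda$, and
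$$E|\mathcal B|\le n\int x(z)\,\Pi(dz)\le Cn\kappa=o(\ell).$$
Put $U_j=\xi_j+T_j-c_\lambda$. For $j\in\{K,\dots,n\}\setminus\mathcal B$ we have $S_j=U_j$ at all frequencies.

We now work on the event $\Omega_n=\{\sigma_*\le m,\ |\mathcal B|\le\ell\}$. Its probability tends to $P(\sigma_*\le m)$, which is close to one for large $m$.

*Step 2: the squares of $U_j$.* On $\Omega_n$ we have $\xi_j=\xi'_j+\xi''_j$, where
$$\xi'_j=\int_{-1}^1k_{\lambda,j}(s)\,\sigma_s\mathbf 1\{|\sigma_s|\le m\}\,dW_s,\qquad\xi''_j=\int_{-\infty}^{-1}k_{\lambda,j}(s)\,\sigma_s\,dW_s .$$
The exponential martingale inequality and (A.2) give
$$E\max_{j\le n}|\xi_j'|^2\le C\log n,\qquad E|\xi_j''|^2\le C\delta. \tag{A.5}$$
In the expansion
$$|U_j|^2=|\xi_j|^2+2\Re(\xi'_j\overline{T_j})+\Big[2\Re(\xi''_j\overline{T_j})-2\Re(\xi_j\overline{c_\lambda})+|T_j-c_\lambda|^2\Big], \tag{A.6}$$
the bracket has mean absolute value at most $C\kappa$, by (A.4) and (A.5).

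It remains to treat $X_t(\lambda)=2\Delta\sum_{j\le nt}\Re(\xi'_j\overline{T_j})$. Let $f_{\lambda,j}(u,z)$ be the integrand of $T_j$. Since $[W,J]=0$, the product formula writes $\sum_{j\in I}\Re(\xi'_j\overline{T_j})$ as the sum of two iterated integrals, over $s>u$ and $s<u$, with kernel
$$B(s;u,z)=\sum_{j\in I}\Re\big(k_{\lambda,j}(s)\overline{f_{\lambda,j}(u,z)}\big).$$
By duality and the Cauchy–Schwarz inequality,
$$\int B(s;u,z)^2ds\le\|A^\lambda\|\sum_{j\in I}|f_{\lambda,j}(u,z)|^2 .$$
The volatility in $\xi_j'$ is bounded. The Itô isometry and (A.4) therefore bound the second moment of the sum by $C\|A^\lambda\|\,|I|\,\kappa$. For its $\nu$-average, the Cauchy–Schwarz inequality in $(j,\lambda)$ gives the same bound with $\|A\|$ in place of $\|A^\lambda\|$. By (2.2) and (A.1),
$$E\|X(\lambda)\|_\infty^2\le C\delta\kappa\log^2n\le C\delta,\qquad E\|\nu[X]\|_\infty^2\le C\Delta\kappa\log^2n=o(\Delta). \tag{A.7}$$

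*Step 3: trimming.* Let $\Sigma(\lambda)$ be the sum of the $\ell$ largest of $|U_1|^2,\dots,|U_n|^2$. On $\Omega_n$ we have $|\mathcal B\setminus\mathcal D|\le|\mathcal D\setminus\mathcal B|$. Every retained value is at most every deleted one, so
$$\sum_{j\in\mathcal B\setminus\mathcal D}|S_j|^2\le\sum_{j\in\mathcal D\setminus\mathcal B}|S_j|^2=\sum_{j\in\mathcal D\setminus\mathcal B}|U_j|^2\le\Sigma .$$
Also $\sum_{j\in\mathcal B\cup\mathcal D}|U_j|^2\le2\Sigma$. Hence, uniformly in $t$,
$$\Big|Q_t-\Delta\sum_{j\le nt}|U_j|^2\Big|\le2\Delta\Sigma+\Delta\sum_{j<K}|U_j|^2. \tag{A.8}$$
On $\Omega_n$,
$$\Sigma\le2\ell\max_j|\xi_j'|^2+2\sum_j|\xi_j''+T_j-c_\lambda|^2 .$$
By (A.4) and (A.5), the right-hand side of (A.8), restricted to $\Omega_n$, has mean at most $Cu_n$.

Combine (A.6), (A.8) and (2.6) with Proposition 2.3(i). This yields
$$e_t(\lambda):=Q_t(\lambda)-V_t=M_t(\lambda)+X_t(\lambda)+e_t^0(\lambda),\qquad E\big(\mathbf 1_{\Omega_n}\nu[\|e^0\|_\infty]\big)\le Cu_n. \tag{A.9}$$

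*Step 4: normalisation.* Let $q_t=Q_t/Q_1\in[0,1]$. The identity $V_1(q_t-R_t)=e_t-q_te_1$ holds even if $Q_1=0$. It gives $|q_t-R_t|\le1\wedge(2\|e\|_\infty/V_1)$, and consequently
$$\big|V_1(q_t-R_t)-(e_t-R_te_1)\big|=|q_t-R_t|\,|e_1|\le(1+2/V_1)\big(\|e\|_\infty\wedge\|e\|_\infty^2\big). \tag{A.10}$$
Furthermore,
$$\|e\|_\infty\wedge\|e\|_\infty^2\le4\|M+X\|_\infty^2+2\|e^0\|_\infty .$$
By Proposition 2.3(ii), (A.1), (A.7) and (A.9), the $\nu$-average of the right-hand side has mean at most $Cu_n$ on $\Omega_n$. Integrate (A.10) with respect to $\nu$, and use (A.7) and (A.9) for the linear term. Since $m$ is arbitrary, we obtain, uniformly in $t$,
$$V_1(\widehat R_t-R_t)=\nu[M_t]-R_t\,\nu[M_1]+o_P(n^{-1/2}). \tag{A.11}$$
Proposition 2.3(iii) applies by (A.1) and (A.2), and proves the convergence. The choices in (a) and (b) satisfy (3.2) for $\alpha$ close to one, and they satisfy (3.3). $\square$

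***Proof of Theorem 3.4.*** Use the filter bank with any $K=o(n)$ satisfying (3.2), for instance $K=\lceil n^{1-\gamma/2}\rceil$. Let $\mathsf P$ be the orthogonal projection onto the span of the $n+1$ linearly independent functions $g(j\Delta-\cdot)$, $0\le j\le n$. Write $\approx$ for equality up to $o(\sqrt n)$ in Hilbert–Schmidt norm.

The range of $A'=A_{\{K,\dots,n\}}$ lies in that of $\mathsf P$. By (A.1),
$$\|\mathsf P-A'\|_{HS}^2\le n+1-(2-\|A\|)\operatorname{tr}A'=o(n),\qquad\|A-A'\|_{HS}^2\le CK .$$
By (2.8), $\mathsf P\approx\sum_lB_l$ for every fixed partition. If $f$ is constant on its cells, multiplication by $f$ commutes with each $B_l$, and therefore
$$f\mathsf P\approx\mathsf Pf,\qquad\|f\mathsf P\|_{HS}^2=n\int_0^1f^2+o(n).$$
By uniform approximation, both relations extend to $f=b$. In particular $b\mathsf P\approx\mathsf Pb\mathsf P$.

The observations are centred Gaussian. After an invertible linear map, their covariance is $\mathsf Pv\mathsf P+\vartheta n^{-1/2}\mathsf Pvb\mathsf P$ on the range of $\mathsf P$. The eigenvalues $\mu_j$ of $(\mathsf Pv\mathsf P)^{-1}\mathsf Pvb\mathsf P$ are real and bounded by $\sup|b|$. This operator is $\approx\mathsf Pb\mathsf P$, so $\sum_j\mu_j^2=n\int b^2+o(n)$.

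Put $y_j=\vartheta\mu_j/\sqrt n$. Under $\vartheta=0$, the log-likelihood ratio is
$$\frac12\sum_j\Big(\frac{y_j\zeta_j^2}{1+y_j}-\log(1+y_j)\Big)=\frac\vartheta{2\sqrt n}\sum_j\mu_j(\zeta_j^2-1)-\frac{\vartheta^2}4\int b^2+o_P(1),$$
with independent standard normal $\zeta_j$. This is local asymptotic normality with information $\frac12\int b^2$.

Since $\sqrt n\,(R_t(v_{n,\vartheta})-R_t(v))\to\vartheta\int b^2$, Hájek's convolution theorem (van der Vaart and Wellner (1996), Theorem 3.11.2) shows that every regular limit has a centred Gaussian factor of variance
$$\Big(\int b^2\Big)^2\Big/\Big(\frac12\int b^2\Big)=\Gamma_t .$$

For the last claim, note that the functions $v_{n,\vartheta}$ are uniformly bounded and of uniformly bounded variation on $[0,1]$. Hence $\rho_n=O(\Delta)$. Continuity of $\sigma$ was not used in deriving (A.11), so (A.11) holds along this sequence. By (2.5), replacing $v_{n,\vartheta}$ by $v$ changes $\sqrt n\,\nu[M_t]$ and $\sqrt n\,\nu[M_1]$ by $o_P(1)$. The limit is thus $N(0,\Gamma_t)$ for every $\vartheta$. $\square$

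***Proof of Theorem 3.5.*** Fix $\eta\in(0,\gamma)$.

*Upper bound.* Take $K=\lceil n^{1-\gamma+\eta}\rceil$, which satisfies (3.2). With $J=0$ and $m=2$, we have $\Omega_n=\Omega$ and $X=0$, and (A.9) and (A.10) hold without (3.3). Together with Proposition 2.3(ii), they give
$$E\|\widehat R-R\|_\infty\le C(\delta+n^{-1/2})\le Cn^{-\gamma+\eta}.$$
The constant is uniform over the two classes, by Lemma A.1.

*Lower bound.* We hide a small time shift of the volatility in the kernel. Choose an integer $p$ with $(2p+1)\eta\ge2+\eta$. The diagonal Padé approximant of order $p$ to $e^z$ has the form $P_p(z)/P_p(-z)$ and error $O(z^{2p+1})$, where the real polynomial $P_p$ has its zeroes in the open left half-plane (Hairer and Wanner (1996), Sections IV.3–IV.4). Hence $\Theta(\omega)=P_p(\mathrm i\omega)/P_p(-\mathrm i\omega)$ is a causal transfer function with
$$|\Theta(\omega)|=1,\qquad|\Theta(\omega)-e^{\mathrm i\omega}|\le C|\omega|^{2p+1},\qquad|\Theta'(\omega)|\le C/(1+\omega^2).$$
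Put $a=n^{1+\eta}$, $q=\lfloor c'a^{1-\gamma}\rfloor$ and $x_n=q/a$. Define two CARMA kernels by
$$\hat g(\omega)=(c-\mathrm i\omega)^{-2p-2},\qquad\hat g_n(\omega)=\hat g(\omega)\,\Theta(\omega/a)^q .$$
The logarithmic derivatives of the two factors are bounded by $(2p+2)/|c-\mathrm i\omega|$ and $Cc'(a+|\omega|)^{-\gamma}$. Both kernels therefore lie in $\mathcal G(\gamma,C_0)$ if $c$ is large and $c'$ is small.

For $|\theta|\le\pi$ and $\omega_m=n(\theta+2\pi m)$,
$$\sum_m|\omega_m|^{4p+2}|\hat g(\omega_m)|^2\le Cn^{4p+2}|\hat g(\omega_0)|^2,$$
because the terms with $m\ne0$ sum to $O(n^{-2})$, while $|\hat g(\omega_0)|^2\ge n^{-4p-4}/C$. Moreover, $|\Theta(\omega/a)^q-e^{\mathrm i\omega x_n}|\le Cq|\omega/a|^{2p+1}$. For arbitrary real $y_0,\dots,y_n$, put
$$f=\sum_jy_j\,g(j\Delta-x_n-\cdot),\qquad f_n=\sum_jy_j\,g_n(j\Delta-\cdot).$$
Plancherel's formula and periodisation give
$$\|f-f_n\|\le Cq\,(n/a)^{2p+1}\|f\|\le C\|f\|/n .$$

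Take $v\in\mathcal V$ with $v(s)=2+s$ on $[-1,1]$. The variance of $\sum_jy_jY_{j\Delta}$ is $\int f_n^2v$ under $(g_n,v)$, and it is $\int f^2v$ under $(g,v(\cdot-x_n))$. The ratio of these variances is $1+O(1/n)$, uniformly in $(y_j)$. The Kullback–Leibler divergence between the two Gaussian laws is thus $O(1/n)$.

On the other hand, $R_{1/2}(v(\cdot-x))=\frac12-\frac1{20-8x}$ for $0\le x\le1$. The two values of $R_{1/2}$ differ by at least $x_n/50$, and $x_n$ has order $n^{-\gamma(1+\eta)}$. Le Cam's two-point argument gives a lower bound of this order. Letting $\eta\downarrow0$ completes the proof. $\square$

It remains to establish the properties of the filter bank.

**Lemma A.1.** *Let Assumption 2 and (3.2) hold, and let $K=o(n)$. Then (A.1)–(A.3) hold for large $n$. For $r=0$, the bounds are uniform over $\mathcal G(\gamma,C_0)$.*

*Proof.* Let $\Lambda(u)=K^{-1/2}\sum_lw(l/K)e^{\mathrm ilu}$. Poisson summation with (3.1), and Parseval's formula, give
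$$|\Lambda(u)|+K^{-1}|\Lambda'(u)|\le C\sqrt K\,e^{-|Ku|^\alpha}\quad(|u|\le\pi),\qquad\frac1{2\pi}\int_{-\pi}^\pi|\Lambda|^2\to1. \tag{A.12}$$

*The sampled spectrum.* Put $F(\theta)=n\sum_m|G(n(\theta+2\pi m))|^2$, which is integrable over a period. By (2.3), the logarithmic derivative of every summand is bounded in modulus by
$$2C_0n\big(1+n\operatorname{dist}(\theta,2\pi\mathbb Z)\big)^{-\gamma}.$$
This function is at most $Cn^{1-\gamma}\log n$ at distance at least $\varepsilon/2$ from $2\pi\mathbb Z$. Its integral over a period obeys the same bound. In particular, $F$ is finite and positive everywhere. Treating $|u|\le\varepsilon/2$ and $\varepsilon/2<|u|\le\pi$ separately, we get for $\varepsilon\le|\lambda|\le\pi$
$$\Big|\log\frac{F(\lambda+u)}{F(\lambda)}\Big|\le Cn^{1-\gamma}(\log n)^2|u|\le\eta_n|Ku|^\alpha, \tag{A.13}$$
where $\eta_n\to0$ by (3.2).

Let $\phi_\lambda(\theta)=|\Lambda(\theta-\lambda)|^2F(\theta)/F(\lambda)$ and $\Phi(\theta)=\nu[\phi_\lambda(\theta)]$. Since $e^{\eta y}-1\le\eta e^y$ for $0\le\eta\le1$ and $y\ge0$, (A.12) and (A.13) imply
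$$\big|\phi_\lambda(\lambda+u)-|\Lambda(u)|^2\big|\le C\eta_nKe^{-|Ku|^\alpha},\qquad|u|\le\pi .$$
The density of $\nu$ is at most $1/(2\pi-2\varepsilon)$, and $(K\varepsilon)^\alpha/\log n\to\infty$. Hence, uniformly in $\lambda$,
$$\phi_\lambda\le CK,\qquad\frac1{2\pi}\int_{-\pi}^\pi\phi_\lambda\to1,\qquad\Phi\le1+o(1),\qquad\sup_{|\theta|\le\varepsilon/2}\phi_\lambda(\theta)\le n^{-2}. \tag{A.14}$$

*Splitting the filter.* Define $a_\lambda,b_\lambda\in L^2$ by
$$\hat a_\lambda(\omega)=F(\lambda)^{-1/2}\Lambda(\omega\Delta-\lambda)\,G(\omega),\qquad\hat b_\lambda=\hat a_\lambda\,r .$$
Then $k_\lambda=(a_\lambda+b_\lambda)/\|a_\lambda+b_\lambda\|$ and
$$n\sum_m|\hat a_\lambda(n(\theta+2\pi m))|^2=\phi_\lambda(\theta). \tag{A.15}$$
Thus $\|a_\lambda\|\to1$ and $|\hat a_\lambda(\omega)|^2\le\Delta\phi_\lambda(\omega\Delta)$. By (A.14) and dominated convergence,
$$|\hat a_\lambda(0)|\le n^{-3/2},\qquad\|b_\lambda\|^2\le C\delta,\qquad n\,\nu[\|b_\lambda\|^2]\le\int\Phi(\omega\Delta)|r(\omega)|^2d\omega\to0. \tag{A.16}$$
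In particular, $\|a_\lambda+b_\lambda\|\to1$ uniformly in $\lambda$.

*Proof of (A.1).* For $f\in L^2$, the numbers $(a_\lambda*f)(j\Delta)$ are the Fourier coefficients of $n\sum_m(\hat a_\lambda\hat f)(n(\theta+2\pi m))$. Parseval's formula, the Cauchy–Schwarz inequality and (A.15) give
$$\sum_{j\in\mathbb Z}|(a_\lambda*f)(j\Delta)|^2\le\frac1{2\pi}\int\phi_\lambda(\omega\Delta)|\hat f(\omega)|^2d\omega .$$
Also $\sum_{j=1}^n|(b_\lambda*f)(j\Delta)|^2\le n\|b_\lambda\|^2\|f\|^2$. By the triangle inequality, (A.14) and (A.16), we obtain $\|A^\lambda\|\le CK$. Integrating in $\lambda$ first gives $\|A\|\le1+o(1)$. The range of $A_I$ lies in the span of $|I|+K$ translates of $g(-\cdot)$, which bounds the rank.

*Proof of (A.2) and (A.3).* Differentiating $\hat a_\lambda$ and using (2.3) gives
$$\int s^2|a_\lambda(s)|^2ds\le C\Delta^2\int_{-\pi}^\pi|\Lambda'(u)|^2\frac{F(\lambda+u)}{F(\lambda)}\,du+C\int_{-\pi}^\pi\frac{\phi_\lambda(\theta)}{(1+n|\theta|)^{2\gamma}}\,d\theta .$$
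By (A.12)–(A.14), this is at most $C(\delta^2+(n\varepsilon)^{-2\gamma}+n^{-2})$, which is $O(\delta^2)$ by (3.2). Together with (A.16), this proves the tail bound in (A.2). The tail is also at most one, so integration over $x\in(0,1)$ gives $\tau\le C\delta$.

Finally, $\int_0^xk_\lambda=\int_{-x}^xk_\lambda$. By the Cauchy–Schwarz inequality,
$$\Big|\int_{-x}^xa_\lambda\Big|\le|\hat a_\lambda(0)|+\int_{|s|>x}|a_\lambda|\le n^{-3/2}+\frac{C\delta}{\sqrt x},\qquad\Big|\int_{-x}^xb_\lambda\Big|\le C\sqrt{\delta x}.$$
Since $n^{-3/2}\le\delta^{3/4}\le\delta/\sqrt x+\sqrt{\delta x}$, this proves (A.3). When $r=0$, all constants depend only on $\gamma$, $C_0$, $\alpha$, $w$ and the sequence $K$. $\square$

## References

Barndorff-Nielsen, O. E., Corcuera, J. M. and Podolskij, M. (2011). Multipower variation for Brownian semistationary processes. *Bernoulli* **17**.

Barndorff-Nielsen, O. E., Pakkanen, M. S. and Schmiegel, J. (2014). Assessing relative volatility/intermittency/energy dissipation. *Electron. J. Stat.* **8**. arXiv:1304.6683.

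Basse-O'Connor, A., Lachièze-Rey, R. and Podolskij, M. (2017). Power variation for a class of stationary increments Lévy driven moving averages. *Ann. Probab.* **45**.

Brockwell, P. J. and Davis, R. A. (1991). *Time Series: Theory and Methods*, 2nd edn. Springer.

Brockwell, P. J., Ferrazzano, V. and Klüppelberg, C. (2013). High-frequency sampling and kernel estimation for continuous-time moving average processes. *J. Time Series Anal.* **34**. arXiv:1107.4468.

Brockwell, P. J. and Schlemm, E. (2013). Parametric estimation of the driving Lévy process of multivariate CARMA processes from discrete observations. *J. Multivariate Anal.* **115**. arXiv:1209.0952.

Corcuera, J. M., Hedevang, E., Pakkanen, M. S. and Podolskij, M. (2013). Asymptotic theory for Brownian semi-stationary processes with application to turbulence. *Stochastic Process. Appl.* **123**. arXiv:1211.4221.

Ferrazzano, V. and Fuchs, F. (2013). Noise recovery for Lévy-driven CARMA processes and high-frequency behaviour of approximating Riemann sums. *Electron. J. Stat.* **7**. arXiv:1210.1389.

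Gärtner, K. and Podolskij, M. (2015). On non-standard limits of Brownian semi-stationary processes. *Stochastic Process. Appl.* **125**.

Hairer, E. and Wanner, G. (1996). *Solving Ordinary Differential Equations II*, 2nd edn. Springer.

Ingham, A. E. (1934). A note on Fourier transforms. *J. London Math. Soc.* **9**.

Jacod, J. and Protter, P. (2012). *Discretization of Processes*. Springer.

Mancini, C. (2009). Non-parametric threshold estimation for models with stochastic diffusion coefficient and jumps. *Scand. J. Stat.* **36**.

Móricz, F. (1976). Moment inequalities and the strong laws of large numbers. *Z. Wahrsch. Verw. Gebiete* **35**.

Murray, P., Passeggeri, R., Veraart, A. E. D. and Pakkanen, M. S. (2020). Feasible inference for stochastic volatility in Brownian semistationary processes. arXiv:2007.06357.

Priestley, M. B. and Subba Rao, T. (1969). A test for non-stationarity of time-series. *J. Roy. Statist. Soc. Ser. B* **31**.

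Reiß, M. (2011). Asymptotic equivalence for inference on the volatility from noisy observations. *Ann. Statist.* **39**. arXiv:1105.2128.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
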